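# On the Average-Case Complexity of the Robust Spanning Tree Problem with Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust spanning tree problem with interval data (RSTID) is NP-complete even on complete graphs, and its algorithms are commonly evaluated on complete graphs with random intervals. This paper asks whether such instances are hard and shows that, asymptotically, they are not. The intervals are drawn independently from a fixed density that satisfies three conditions near the origin, as the six benchmark classes of Yaman, Karaşan and Pınar do. The paper proves two main results. (1) On simple graphs with $n$ vertices and edge connectivity $\Omega(n)$, an algorithm that never returns a wrong answer finds a robust tree in time $n^{2+o(1)}$ with probability tending to 1. (2) On complete graphs, the distance between a robust tree and the minimum spanning tree for the upper bounds converges to a Poisson variable of mean $\nu\zeta(3)$. Here $\nu$ is an explicit constant of the density, equal to $1$ or $1/2$ on the benchmarks. When $\nu>0$, the approximation ratio of the midpoint algorithm on complete graphs converges in probability to $3/(2\sqrt2)$.

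**Keywords:** Robust spanning tree, interval data, average-case analysis, random graphs.

## 1 Introduction

The RSTID problem asks for a spanning tree whose largest excess over a minimum spanning tree is as small as possible, when each edge cost ranges over an interval. Aron and Van Hentenryck [4] and Averbakh and Lebedev [5] proved it NP-complete. Reference [4] also proves hardness on complete graphs. It argues that the difficulty has two sources, the topology of the graph and the numerical data, and that experiments should take both into account.

The tree that is optimal for the interval midpoints is a 2-approximation [14], and there is no polynomial time approximation scheme unless P = NP [15]. Polynomial cases are known when few intervals are nondegenerate [5], and when the optimal value or the groups of overlapping intervals are bounded [9]. None of these cases covers the standard benchmarks, which are complete graphs with independent random intervals [17]. On the first benchmark class, the exact solution times reported in [3] grow from under a second at 10 vertices to several hours at 40. Larger instances have been attacked by heuristics [13].

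The hardness proof for complete graphs in [4] pads a hard graph with edges that no robust tree can use, so it says nothing about these instances. This raises a question that does not seem to have been studied: *is the RSTID problem hard on complete graphs with random intervals, and what does its solution look like?*

This paper answers the question for the densities described in Section 2. The solution is almost the *upper tree*, the minimum spanning tree for the upper bounds, which is a familiar heuristic (see [7]).

- On graphs whose edge connectivity grows faster than $\log n$, with probability tending to 1, the distance from any robust tree to the upper tree is at most a random variable of mean at most $(\nu+o(1))L(G)$. The factor $\nu$ depends only on the density. The factor $L(G)$ depends only on the topology: it is the expected cost of a minimum spanning tree under uniform weights.
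- On simple graphs of edge connectivity $\Omega(n)$, this yields an exact algorithm whose running time is almost linear in the input size with probability tending to 1.
- On complete graphs the distance is asymptotically Poisson with mean $\nu\zeta(3)$. The upper tree is exactly optimal with limiting probability about $0.30$ on three of the benchmark classes and $0.55$ on the other three.

The reason is a separation of scales. On the benchmarks, the edges of the upper tree cost about $n^{-1/2}$, while those of its worst-case competitor cost about $1/n$. A new edge is worth taking only if its lower bound and the price of exchanging it in are both of order $1/n$. Among $\Theta(n^2)$ edges, this happens a bounded number of times on average.

The probabilistic tools come from the theory of random minimum spanning trees, in particular from Frieze's $\zeta(3)$ theorem [10] and its treatment through bottleneck values [2, 6]. The exchange prices of non-tree edges were used in [1] to study near-minimal trees.

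Section 2 defines the problem and the random model, and Section 3 collects facts on random minimum spanning trees. Section 4 locates the robust trees under a deterministic hypothesis. Sections 5 and 6 treat highly connected graphs and complete graphs, and Section 7 concludes.

## 2 The RSTID Problem on Random Data

Let $G=(V,E)$ be a simple 2-edge-connected graph with $n$ vertices and $m$ edges. Each edge $e$ has an interval $[\ell_e,u_e]\subseteq[0,1]$, and a **scenario** picks a cost in each interval. For weights $c$, write $c(T)=\sum_{e\in T}c_e$, and let $\mathrm{mst}(c)$ be the cost of a minimum spanning tree. The **robust deviation** $\Delta(T)$ of a spanning tree $T$ is the maximum of $s(T)-\mathrm{mst}(s)$ over all scenarios $s$. A **robust tree** attains the minimum deviation $\Delta^*$. The **distance** between two spanning trees is $d(T,T')=|T\setminus T'|$.

**Lemma 2.1 ([17]).** *Let $s_T$ be the scenario equal to $u$ on $T$ and to $\ell$ elsewhere. Then $\Delta(T)=u(T)-\mathrm{mst}(s_T)$.*

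The **bottleneck** $c^*(e)$ is the least $t$ such that the ends of $e$ are joined in $G-e$ by edges of weight at most $t$. It does not depend on $c_e$. Let $\kappa_t(c)$ be the number of components formed by the edges of weight at most $t$. Kruskal's algorithm gives

$$\mathrm{mst}(c)=\int_0^\infty(\kappa_t(c)-1)\,dt \tag{1}$$

for nonnegative weights. When only $c_e$ varies, it gives

$$\mathrm{mst}(c)=\text{constant}+\min(c_e,c^*(e)). \tag{2}$$

Assume that the upper bounds are distinct. The **upper tree** $T_u$ is the minimum spanning tree for $u$. Put $b_e=u^*(e)$, so that $e\in T_u$ iff $u_e<b_e$. If $e\notin T_u$, then $b_e$ is the largest upper bound on the path of $T_u$ between the ends of $e$. If $e\in T_u$, it is the smallest upper bound of another edge that reconnects $T_u-e$.

In the **random model**, the pairs $(\ell_e,u_e)$ are independent and have a fixed density $\varphi$ on the triangle $0\le \ell\le u\le1$. Throughout the paper, $\varphi$ satisfies three conditions:

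- **(A1)** $\varphi$ is continuous at the origin, where its value is $\varphi_0\ge0$;
- **(A2)** $\Pr(\ell\le t)=(g+o(1))t$ as $t\to0$, for some $g>0$;
- **(A3)** $\Pr(u\le t)>0$ for every $t>0$.

The numerical constant of the model is

$$\nu=\varphi_0/g^2 .$$

The benchmarks of [17], as listed in [3], draw $\ell$ uniformly from $[0,r]$ and then $u$ uniformly from $(\ell,r']$. We read these as continuous distributions. Scaling $r'$ to 1 gives $\varphi_0=g=r'/r$, so $\nu=r/r'$. Thus $\nu=1$ for classes 1–3 and $\nu=1/2$ for classes 4–6. If each interval is instead the range of $k$ uniform measurements, then $\nu=1/2$ for $k=2$ and $\nu=0$ for $k\ge3$.

An event holds **w.h.p.** if its probability tends to 1 as $n\to\infty$. Running times count additions and comparisons of costs as single operations.

## 3 Random Minimum Spanning Trees

We use two classical results.

**Theorem 3.1 ([12]).** *Keep each edge of a $\lambda$-edge-connected graph independently with probability $p$, where $p\lambda\ge36\ln n$. With probability $1-O(1/n)$, every cut retains at least $p\lambda/2$ edges.*

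Let $\rho(z)$ be the largest root of $1-\rho=e^{-z\rho}$. This function is continuous, and it is positive exactly when $z>1$.

**Theorem 3.2 ([8]).** *Fix $z>0$. In probability, the largest component of $G(n,z/n)$ has $(\rho(z)+o(1))n$ vertices, the second largest has $o(n)$ vertices, and the number of components divided by $n$ tends to a positive constant depending on $z$.*

In the rest of this section, the edges have independent weights $\xi_e$, uniform on $[0,1]$. Put $B_e=\xi^*(e)$ and $L(G)=\mathbb E\,\mathrm{mst}(\xi)$. The next two lemmas are variants of known facts [2, 6, 10, 11], proved here in the form that we need.

**Lemma 3.3.** *Let $G$ be $\lambda$-edge-connected, with $\lambda\ge2$. There are absolute constants $C,C'>0$ such that, for $0<t\le1$:*

*(a) $\mathbb E\,\kappa_t(\xi)-1\le n\cdot0.6^{\lfloor\lambda t/2\rfloor}$;*

*(b) $\sum_e\Pr(B_e>t)\le C\,(n/t)\,e^{-C'\lambda t}$;*

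*(c) $L(G)=\frac12\sum_e\mathbb E B_e^2=O(n/\lambda)$.*

*Proof.* Sample the edges in $\lfloor\lambda t/2\rfloor$ independent rounds, each with probability $2/\lambda$. An edge is sampled at least once with probability at most $t$. Suppose that a round starts with $\kappa\ge2$ components. Each of them receives no outgoing edge with probability at most $e^{-2}$, so the expected number after the round is at most $\kappa(1+e^{-2})/2<0.6\kappa$. Hence the expectation of $\kappa\mathbf 1_{\kappa\ge2}$ shrinks by a factor $0.6$ in each round, which proves (a).

The edge $e$ is in the minimum spanning tree iff $\xi_e<B_e$, and these two variables are independent. The tree has $\kappa_{t/2}(\xi)-1$ edges heavier than $t/2$. Therefore $(t/2)\sum_e\Pr(B_e>t)\le\mathbb E\,\kappa_{t/2}(\xi)-1$, and (b) follows from (a).

Finally, $e$ contributes $\mathbb E[\xi_e\mathbf 1_{\xi_e<B_e}]=\mathbb EB_e^2/2$ to $L(G)$. Multiplying (b) by $t$ and integrating gives (c). □

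Let $Z$ be a random variable with $\Pr(Z\le z)=\rho(z)^2$. Since $z=-\ln(1-\rho)/\rho$ for $z>1$,

$$\mathbb EZ^2=2\int_0^1\frac{\ln^2(1-\rho)}{\rho}\,d\rho=4\zeta(3). \tag{3}$$

**Lemma 3.4.** *Fix $k$, and let $e_1,\dots,e_k$ be distinct edges of $K_n$. Let $B_i^0$ be the bottleneck between the ends of $e_i$ in $K_n-\{e_1,\dots,e_k\}$. Every moment of $nB_i^0$ is bounded in $n$. If the edges are disjoint, then $(nB_1^0,\dots,nB_k^0)$ converges in distribution to $k$ independent copies of $Z$.*

*Proof.* If $B_i^0>t$ and all the $\xi_{e_j}$ exceed $t$, then $B_{e_i}>t$. So $\Pr(B_i^0>t)\le2^k\Pr(B_{e_i}>t)$ for $t\le1/2$. By symmetry and Lemma 3.3(b), $nB_i^0$ has an exponential tail, uniformly in $n$.

Now fix $z_1,\dots,z_k>0$ and consider the graphs formed by the edges of weight at most $z_i/n$. W.h.p. none of them contains any $e_j$. By symmetry, we may draw the weights first and then choose the $2k$ distinct ends at random. By Theorem 3.2, the probability that the $i$th pair is connected in the $i$th graph for every $i$ tends to $\prod_i\rho(z_i)^2$. □

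Lemmas 3.3(c) and 3.4, together with (3), recover Frieze's theorem that $L(K_n)\to\zeta(3)$.

## 4 Separated Instances

This section is deterministic. Fix thresholds $0<h<1$ and $0<\theta\le h/4$. An edge is **high** if $u_e>h$ and **light** if $\ell_e\le\theta$. Let $W$ be the set of edges that are both high and light. An instance with distinct upper bounds is **separated** if

- **(S1)** every edge of $T_u$ has $u_e\le h/4$, and
- **(S2)** the graph $(V,W)$ is $q$-edge-connected, where $q=\lceil8/h\rceil$.

The edges of $W$ are too expensive for a robust tree, so they always remain available to its competitor.

**Lemma 4.1.** *In a separated instance, no robust tree contains a high edge.*

*Proof.* Let $T$ have $k\ge1$ high edges. Remove them, and complete the remaining forest to a spanning tree $T'$ with $k$ edges of $T_u$. By (S1), $u(T')\le u(T)-3hk/4$.

Let $s$ be obtained from $s_T$ by moving the $k$ removed edges to their lower bounds. Then $s\le s_{T'}$, and $\kappa_t(s_T)-\kappa_t(s)\le k$ for all $t$. For $t\ge\theta$, every edge of $W\setminus T$ costs at most $t$ under $s_T$. If $(V,W\setminus T)$ is disconnected, then at least $q$ edges of $W\cap T$ leave each of its components, so there are at most $2k/q$ components. By (1),

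$$\mathrm{mst}(s_T)-\mathrm{mst}(s_{T'})\le k\theta+2k/q\le hk/2 .$$

Lemma 2.1 now gives $\Delta(T')\le\Delta(T)-hk/4$. □

From now on, let $c_e=\ell_e$ for high edges and $c_e=1+\ell_e$ for the other edges. Define

$$\beta_e=\min(\theta,c^*(e)),\qquad \beta'_e=\min(\theta,\ell^*(e)).$$

Then $\beta'_e\le\beta_e$. The numbers $b_e$, $\beta_e$ and $\beta'_e$ depend only on the intervals of the edges other than $e$.

**Lemma 4.2.** *In a separated instance, let $s$ be a scenario with all high edges at their lower bounds, and let $e$ be an edge that is not high. Moving the cost of $e$ between $\ell_e$ and $u_e$ changes $\mathrm{mst}(s)$ by at most $(\beta_e-\ell_e)^+$. This bound is at most $\theta$, and it is zero if $e$ is not light. In particular, if $T$ and $T-e+f$ are spanning trees without high edges, then*

$$\Delta(T-e+f)-\Delta(T)\le u_f-u_e+(\beta_e-\ell_e)^+. \tag{4}$$

*Proof.* The graph $(V,W)$ is connected and avoids $e$. Hence $c^*(e)\le\theta$, and this bottleneck is attained by a path of high edges. So $s^*(e)\le\beta_e$, and the first claim follows from (2). For (4), pass from $s_T$ to $s_{T-e+f}$ by lowering $e$ and then raising $f$. The second step cannot decrease $\mathrm{mst}$. □

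The candidates for addition to $T_u$ and for removal from it are

$$A=\{e:\ b_e<u_e\le h,\ \ (u_e-b_e)+\ell_e\le\beta_e\},$$

$$R=\{f:\ \ell_f\le\theta,\ \ u_f\le h,\ \ b_f-\theta\le u_f<b_f\}.$$

All these edges are light, $A$ is disjoint from $T_u$, and $R\subseteq T_u$.

**Theorem 4.3.** *Let $T$ be a robust tree of a separated instance. Then $T\setminus T_u\subseteq A$, and every light edge of $T_u\setminus T$ is in $R$. Moreover, $\Delta(T_u)-\Delta^*\le\theta|A|$.*

*Proof.* Neither $T$ nor $T_u$ has a high edge. Let $e\in T\setminus T_u$. By the symmetric exchange property, there is $f\in T_u\setminus T$ such that both $T-e+f$ and $T_u-f+e$ are spanning trees. The second tree shows that $u_f\le b_e<u_e$. Since $T$ is robust, (4) gives

$$0<u_e-b_e\le u_e-u_f\le(\beta_e-\ell_e)^+ .$$

Hence $e\in A$.

Now let $f\in T_u\setminus T$ be light, and choose $e\in T\setminus T_u$ with the same exchange property. Then $b_f\le u_e$, and (4) gives $u_e\le u_f+\theta$. Hence $f\in R$.

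Finally, $u(T_u)\le u(T)$. Lowering the edges of $T\setminus T_u$ one at a time shows, by Lemma 4.2, that $\mathrm{mst}(s_T)-\mathrm{mst}(s_{T_u})\le\theta|A|$. □

**Corollary 4.4.** *A robust tree of a separated instance can be found in time $O\big((2|R|+2)^{|A|}\,m\log n\big)$.*

*Proof.* The sets $A$ and $R$ are computed in time $O(m\log n)$ by sensitivity analysis of the minimum spanning trees for $u$ and $c$ [16]. Enumerate all $Y\subseteq A$ and all $X\subseteq R$ with $|X|\le|A|$. There are at most $2^{|A|}(|R|+1)^{|A|}$ pairs.

For each pair, take the light edges of $T_u\setminus X$ together with $Y$. If they form a forest, extend it by Kruskal's algorithm for $u$, using only the edges of $T_u$ that are not light. Evaluate every spanning tree so obtained by Lemma 2.1, and return the best one.

By Theorem 4.3, some pair produces exactly the light edges of a robust tree $T$, and the other edges of $T$ lie in $T_u$. The tree $T'$ built for this pair satisfies $u(T')\le u(T)$. Neither tree has a high edge and both have the same light edges, so $\mathrm{mst}(s_{T'})=\mathrm{mst}(s_T)$ by Lemma 4.2. Thus $T'$ is robust. □

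Theorem 4.3 has a partial converse. Call an edge $e$ **shielded** if $b_e>\theta$ and there is a vertex set $S$ that contains exactly one end of $e$ and has the following property: every edge $f\ne e$ leaving $S$ has $u_f\ge b_e$, and those with $u_f\le b_e+2\theta$ are not light. Being shielded does not depend on the interval of $e$.

**Lemma 4.5.** *In a separated instance, let $e\in A$ be shielded and satisfy $(u_e-b_e)+\ell_e<\beta'_e$. Then every robust tree contains $e$.*

*Proof.* Suppose that a robust tree $T$ avoids $e$. Its path between the ends of $e$ has an edge $f$ leaving $S$, so $u_f\ge b_e$. Let $T'=T-f+e$, which has no high edge. Since $T$ is robust, (4) gives $u_f\le u_e+\theta\le b_e+2\theta$. Hence $f$ is not light, and lowering it in $s_T$ leaves $\mathrm{mst}$ unchanged.

In every scenario the bottleneck of $e$ is at least $\beta'_e$. Also $\ell_e<\beta'_e\le\theta<u_e$. By (2), raising $e$ therefore increases $\mathrm{mst}$ by at least $\beta'_e-\ell_e$. It follows that

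$$\Delta(T')-\Delta(T)\le(u_e-b_e)-(\beta'_e-\ell_e)<0,$$

a contradiction. □

## 5 RSTID on Highly Connected Graphs

Let $G$ be $\lambda$-edge-connected, where $\lambda/\log n\to\infty$, and draw the intervals from the random model. Put

$$\theta=\frac{72\ln n}{g\lambda},$$

and let $h$ be the least number such that $h\ge\max(4\theta,1/\ln n)$ and $\lambda\Pr(u\le h/4)\ge36\ln n$. These thresholds depend only on $\varphi$, $n$ and $\lambda$. By (A3), $h\to0$. By (A1), it follows that $\varphi=\varphi_0+o(1)$ uniformly on the region $u\le h$.

Let $F$ be the distribution function of the weight $c_e$ of Section 4. It is continuous, so the weights $\xi_e=F(c_e)$ are independent and uniform. Uniformly for $0<t\le\theta$,

$$F(t)=\Pr(\ell\le t)-\Pr(\ell\le t,\ u\le h)=(g+o(1))t .$$

Bottlenecks commute with nondecreasing maps. Hence, with $B_e=\xi^*(e)$,

$$(g+o(1))\,\beta_e=F(\beta_e)=\min(F(\theta),B_e). \tag{5}$$

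**Theorem 5.1.** *If $\lambda/\log n\to\infty$, then the instance is separated w.h.p., and*

$$\mathbb E|A|\le(\nu+o(1))\,L(G)=O(n/\lambda),\qquad \mathbb E|R|=O(m\theta^2).$$

*In particular, w.h.p. every robust tree is within distance $|A|$ of $T_u$.*

*Proof.* By Theorem 3.1, the edges with $u_e\le h/4$ connect $G$ w.h.p., which gives (S1). An edge is in $W$ with probability $F(\theta)$, which is at least $36\ln n/\lambda$ for large $n$. So w.h.p. every cut has at least $18\ln n\ge q$ edges in $W$, which gives (S2).

Condition on the intervals of all edges other than $e$. The event $e\in A$ confines $(\ell_e,u_e)$ to the region $u\le h$ and to a right triangle with legs of length $\beta_e$. Hence

$$\Pr(e\in A\mid\text{other edges})\le(\varphi_0+o(1))\,\beta_e^2/2 .$$

Summing over $e$ and applying (5) and Lemma 3.3(c) gives the bound on $\mathbb E|A|$. In the same way, the event $e\in R$ confines $(\ell_e,u_e)$ to the region $u\le h$ and to a square of side $\theta$. The last claim follows from Theorem 4.3. □

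**Corollary 5.2.** *There is an algorithm that, given the thresholds above, either returns a robust tree or reports failure. If $\lambda/\log n\to\infty$, it succeeds w.h.p. in time $2^{o(n)}$. If $\lambda=\Omega(n)$, it succeeds w.h.p. in time $n^{2+o(1)}$.*

*Proof.* The algorithm tests whether the instance is separated, and if so it applies Corollary 4.4. Condition (S2) is tested by $n-1$ flow computations, each with at most $q$ augmentations, in total time $O(qn(n+|W|))$.

By Markov's inequality, w.h.p. $|A|\le\omega n/\lambda$ for any given $\omega\to\infty$. Since $|R|<n$, a slowly growing $\omega$ gives the first bound.

If $\lambda=\Omega(n)$, then $\theta=O(\log n/n)$. W.h.p. we then have $|A|\le\sqrt{\ln n}$, $|R|\le\ln^3n$ and $|W|\le n\ln^2n$. Hence $(2|R|+2)^{|A|}=n^{o(1)}$, and the second bound follows. □

## 6 RSTID on Complete Graphs

Let $G=K_n$ and $\lambda=n-1$, with the thresholds of Section 5. In this case the set $A$ is exactly what a robust tree adds to $T_u$. The following is the main result of the paper.

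**Theorem 6.1.** *In the random model on $K_n$, w.h.p. every robust tree $T$ satisfies $T\setminus T_u=A$. The distance $d(T,T_u)$ converges in distribution to a Poisson variable of mean $\nu\zeta(3)$.*

If $\varphi_0=0$, Theorem 5.1 gives $A=\emptyset$ w.h.p., and the result follows. We therefore assume $\varphi_0>0$. Let $F_u$ be the distribution function of $u$, so that $F_u(t)\sim\varphi_0t^2/2$ as $t\to0$. Lemma 3.4, applied to the uniform weights $F_u(u_e)$, gives

$$\sqrt n\,b_e\to\sqrt{2Z/\varphi_0}\quad\text{in distribution.} \tag{6}$$

The same limit holds when a fixed number of edges is deleted as in that lemma.

**Lemma 6.2.** *The size $|A|$ converges in distribution to a Poisson variable of mean $\nu\zeta(3)$.*

*Proof.* Fix $k$ and distinct edges $e_1,\dots,e_k$, and condition on all the other intervals. Let $b_i^0$ and $\beta_i^0$ be defined like $b_{e_i}$ and $\beta_{e_i}$, but in $K_n-\{e_1,\dots,e_k\}$.

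If no $e_i$ is high, then $\beta_{e_i}=\beta_i^0$ for all $i$. If no $e_i$ is in $T_u$, then $T_u$ is also the upper tree of the smaller graph, so $b_{e_i}=b_i^0$ for all $i$. Conversely, $u_{e_i}>b_i^0$ implies $e_i\notin T_u$. Hence all the $e_i$ are in $A$ iff

$$b_i^0<u_{e_i}\le h\quad\text{and}\quad(u_{e_i}-b_i^0)+\ell_{e_i}\le\beta_i^0\qquad(i=1,\dots,k).$$

These $k$ events are conditionally independent. The probability that they all hold is at most

$$(1+o(1))\prod_{i=1}^k\varphi_0(\beta_i^0)^2/2 .$$

This estimate is also a lower bound when $\theta\le b_i^0\le h-\theta$ for all $i$, since each triangle then lies inside the region $\ell\le u\le h$. By (6), that condition holds w.h.p.

Relation (5) holds equally in the smaller graph, and $nF(\theta)\to\infty$. By Lemma 3.4, the variables $gn\beta_i^0$ have bounded moments, and for disjoint edges they converge jointly to independent copies of $Z$. By (3), the probability that $k$ given disjoint edges are all in $A$ is therefore

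$$(1+o(1))\left(\frac{\varphi_0\,\mathbb EZ^2}{2g^2n^2}\right)^k=(1+o(1))\left(\frac{2\nu\zeta(3)}{n^2}\right)^k .$$

There are $(1+o(1))(n^2/2)^k$ ordered $k$-tuples of disjoint edges. The other $O(n^{2k-1})$ tuples of distinct edges each have probability $O(n^{-2k})$, by Hölder's inequality. So the $k$th factorial moment of $|A|$ tends to $(\nu\zeta(3))^k$ for every $k$, which proves the lemma. □

It remains to show that the exchanges do not interfere with one another.

**Lemma 6.3.** *A fixed edge $e=xy$ is shielded w.h.p.*

*Proof.* Work in $K_n-e$. Let $S$ be the smaller of the components of $x$ and $y$ in the graph of edges with $u_f<b_e$. Every edge leaving $S$ has $u_f\ge b_e$.

We first show that $|S|\le\ln n$ w.h.p. Call $nF_u(u_f)$ the *level* of $f$. The levels are independent and uniform on $[0,n]$, and $z^*=nF_u(b_e)$ converges in distribution to $Z$. Fix $1<z_0<z_1$, and let $C_0$ be the largest component formed by the edges of level at most $z_0$. W.h.p. $|C_0|\ge\rho(z_0)n/2$.

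Expose the edges of level at most $z_0$ and all the levels inside $V\setminus C_0$. For $v\in\{x,y\}\setminus C_0$, insert the edges inside $V\setminus C_0$ in order of level. Let $D_v$ be the component of $v$ at the first moment when it has more than $\ln n$ vertices, if there is such a moment. The $\Omega(n\ln n)$ edges between $D_v$ and $C_0$ have conditionally independent levels, uniform on $(z_0,n]$. So w.h.p. each existing $D_v$ is joined to $C_0$ by an edge of level at most $z_1$.

Suppose that this happens and that $z^*>z_1$. Just below level $z^*$, the components of $x$ and $y$ are distinct, so one of them, say that of $v$, is disjoint from $C_0$. If it had more than $\ln n$ vertices, it would contain $D_v$ and would then meet $C_0$. Hence

$$\limsup_n\Pr(|S|>\ln n)\le\rho(z_1)^2 ,$$

and letting $z_1\downarrow1$ proves the claim.

By (6), w.h.p. $\theta<n^{-0.51}\le b_e$ and $b_e+2\theta\le n^{-0.49}$. By the Chernoff bound, w.h.p. every vertex meets at most $n^{0.03}$ edges with $u_f\le n^{-0.49}$. Condition on upper bounds for which these properties and the claim all hold. At most $n^{0.03}\ln n$ edges leaving $S$ have $u_f\le b_e+2\theta$. By (A1), each of them is light with conditional probability at most $2\theta/u_f\le2\theta n^{0.51}$. Since $\theta=O(\log n/n)$, w.h.p. none of them is light. □

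*Proof of Theorem 6.1.* Let $A'$ be the set of edges of $A$ that fail the hypotheses of Lemma 4.5. Conditioning on the other edges gives

$$\Pr(e\in A')\le\frac{\varphi_0+o(1)}2\Big(\mathbb E\big[\beta_e^2\,\mathbf 1_{e\text{ not shielded}}\big]+\mathbb E\big[\beta_e^2-(\beta'_e)^2\big]\Big).$$

The first expectation is $o(n^{-2})$, by Lemma 6.3, the Cauchy–Schwarz inequality and the moment bounds on $n\beta_e$.

For the second, apply Lemma 3.4 to the uniform weights obtained from the $\ell_f$ through their distribution function. By (A2), $gn\beta'_e$ converges in distribution to $Z$, as $gn\beta_e$ does. Both have bounded moments because $\beta'_e\le\beta_e$. Their second moments thus have the same limit, and the second expectation is also $o(n^{-2})$.

Hence $A'=\emptyset$ w.h.p. On a separated instance with $A'=\emptyset$, Theorem 4.3 and Lemma 4.5 give $T\setminus T_u=A$ for every robust tree $T$. Lemma 6.2 completes the proof. □

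**Corollary 6.4.** *In the random model on $K_n$, the probability that the upper tree is robust tends to $e^{-\nu\zeta(3)}$. This is about $0.301$ for classes 1–3 and $0.548$ for classes 4–6.*

The usual preprocessing is much weaker than Theorem 4.3 on these instances. It keeps the *weak* edges, which are those with $\ell_e\le b_e$ [3, 17]. When $\varphi_0>0$, (6) and (A2) show that their expected number is $\Omega(n^{3/2})$. In contrast, $\mathbb E|A\cup R|=O(\log^2n)$.

We finally compare $T_u$ with the **midpoint tree** $T_m$, the minimum spanning tree for $\sigma=\ell+u$.

**Theorem 6.5.** *In the random model on $K_n$ with $\nu>0$, w.h.p. $\Delta^*=\Theta(\sqrt n)$ and $\Delta(T_u)-\Delta^*\le(\ln^2n)/n$. The ratio $\Delta(T_m)/\Delta^*$ converges in probability to $3/(2\sqrt2)\approx1.061$.*

*Proof.* The bound on $\Delta(T_u)-\Delta^*$ follows from Theorems 4.3 and 5.1 and Markov's inequality.

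Consider independent, identically distributed weights $w$ with $\Pr(w\le t)\sim\gamma t^2$ as $t\to0$. W.h.p. their minimum spanning tree uses only weights below $n^{-0.49}$. Truncate the integral (1) at this value and substitute $t=y/\sqrt{\gamma n}$. For fixed $y>0$, the function $(\kappa_t-1)/n$ converges in mean to a positive constant depending only on $y$, by Theorem 3.2. Lemma 3.3(a) bounds its mean by an integrable function of $y$. Hence, in probability,

$$\mathrm{mst}(w)=(K+o(1))\sqrt{n/\gamma}$$

for an absolute constant $K>0$.

We have $\gamma=\varphi_0/2$ for $u$ and $\gamma=\varphi_0/4$ for $\sigma$. So $\sigma(T_m)/u(T_u)\to\sqrt2$ in probability.

Now condition on all the $\sigma_e$. W.h.p. $\sigma_e\le n^{-0.49}$ on $T_m$. By (A1), the upper bounds on $T_m$ are then independent, with means $(3/4+o(1))\sigma_e$ and total variance at most $n^{0.02}$. By Chebyshev's inequality, $u(T_m)/u(T_u)\to3\sqrt2/4$ in probability.

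W.h.p. the instance is separated, and $T_m$, $T_u$ and the robust trees have no high edge. For any tree $T$ without high edges, $\mathrm{mst}(s_T)\le n\theta=O(\log n)$. Therefore $\Delta(T_m)=u(T_m)-O(\log n)$ and $\Delta^*=u(T_u)-O(\log n)$. The result follows. □

## 7 Conclusion

This paper asked whether the hardness of the RSTID problem on complete graphs is present in the random instances used to test its algorithms. Under conditions (A1)–(A3), it is not. With high probability, a robust tree is obtained from the upper tree by an asymptotically Poisson number of exchanges, and it is found, with a proof of optimality, in almost linear time. The two sources of difficulty identified in [4] appear as the two factors of the Poisson mean, $\nu$ for the data and $\zeta(3)$ for the topology.

These results are asymptotic, and the thresholds were not tuned for the sizes used in past experiments. The time bounds hold with high probability and are not bounds on the expected time. For other highly connected graphs, the product $\nu L(G)$ was only proved to be an upper bound, and it would be interesting to know when it is attained. The analysis also suggests where to look for harder benchmarks: in graphs of low connectivity, or in distributions for which the cheapest upper bounds and the cheapest lower bounds are on the same scale.
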